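# The Exact Noise Sensitivity Threshold of Measurement Matrices Constructed via Analog Polarization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Analog polarization yields a deterministic measurement matrix that attains the minimum measurement rate of noiseless compressed sensing (CS). We determine how much of this optimality survives Gaussian measurement noise of variance $\sigma^2$. The signal is i.i.d. Bernoulli–Gaussian with sparsity $p$, the polar matrix has orthonormal rows and is designed for measurement rate $\delta$, and the dimension $M$ tends to infinity for each fixed $\sigma$. We prove that the $q$-th moment of the error per coordinate can be kept within a constant multiple of $\sigma^q$ if $\delta>\max\{p,p^{2/q}\}$, and that no decoder can do so if $\delta<\max\{p,p^{2/q}\}$. The lower bound persists if the decoder is given the support and $o(M)$ further measurements. In contrast, for any $\delta>p$ and $\varepsilon>0$, appending $\varepsilon M$ Gaussian rows restores stability in every moment. Hence the polar construction has the optimal threshold for the mean squared error, and for no higher moment.

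## I. Introduction

Compressed sensing aims to recover a sparse vector $\mathbf e\in\mathbb R^M$ from few linear measurements. Suppose that the entries of $\mathbf e$ are independent, each being zero with probability $1-p$ and standard Gaussian otherwise. Without noise, the smallest possible measurement rate is the Rényi information dimension $p$ [2]. Li, Mahdavifar and Kang [1] attained this rate with an explicit matrix $\mathbf F$, the annihilator of a polar code over the reals.

Their decoder looks for exact coincidences between real numbers, and so it gives no guarantee for noisy measurements

$$\mathbf y=\mathbf F\mathbf e+\sigma\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\mathbf I). \tag{1}$$

This raises the following question: At which measurement rates does the polar matrix allow recovery with an error proportional to $\sigma$?

In this paper, we find the threshold for every moment of the error. For the $q$-th moment it is

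$$\delta^*(q)=\max\{p,\;p^{2/q}\}. \tag{2}$$

Thus the result of [1] extends to mean-square stability at any rate above $p$, and $q=2$ is the largest order for which such an extension is possible. For example, when $p=0.01$, the threshold is $0.01$ for the second moment and $0.1$ for the fourth.

The paper is organized as follows. Section II describes the model. Section III proves the lower bound, which comes from short blocks that lie entirely inside the support. Section IV shows that no other configuration is more harmful. This is the main part of the work. Successive cancellation feeds the error of each step into the later steps, so a naive bound on the amplification is exponential in the block length. We show that, on a random support, an amplification of subpolynomial size is achievable with high probability. Section V shows that the penalty for $q>2$ is due to the matrix. Section VI concludes, and the longer proofs are in the appendices.

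The closest earlier results are the following. Wu and Verdú [3] proved that Gaussian matrices have bounded mean-square noise sensitivity at every rate above $p$. Donoho, Javanmard and Montanari [4] obtained this with random spatially coupled matrices and message passing. For polarized matrices, Haghighatshoar and Abbe [5] proved the polarization of information dimension, and Abbe and Wigderson [6] proved linear independence of random sets of columns. Yuan et al. [7] attained the noiseless limit with a successive cancellation decoder. These results on polarized matrices concern dimension, rank or exact recovery. We know of no earlier bound on their noise sensitivity that is uniform in $M$ near the rate $p$. These matrices are also not incoherent: by (6) below, some pairs of columns have normalized inner product tending to $1-\delta$.

Our proofs use the partial identification argument of Wigderson and Yehudayoff [8]. They also use order shattering [9], and a token process which is a variant of the Derrida–Retaux recursion [10].

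Throughout, $p,\delta\in(0,1)$ are fixed and $\log$ has base 2. We make no claim about the boundary case $\delta=\delta^*(q)$.

## II. Polar Measurement Matrix and Noise Sensitivity

### A. Definitions and Modeling

For a binary word $b$ and $t\in[0,1]$, define

$$Z_{\varnothing}(t)=t,\qquad Z_{b0}=2Z_b-Z_b^2,\qquad Z_{b1}=Z_b^2 .$$

Let $|b|$ be the number of ones in $b$. A zero squares $1-Z$, and a one at most doubles it. Hence, if $c$ has length $\ell$ and at least $d$ zeros, and $2^\ell(1-t)\le1$, then

$$1-Z_c(t)\le\big(2^\ell(1-t)\big)^{2^d}. \tag{3}$$

Let $M=2^n$ and fix $0<\beta<1/2$. As in [1, Section IV.C], with design parameter $\delta$, a word $b\in\{0,1\}^n$ is *good* if $Z_b(\delta)\le 2^{-M^\beta}/M$, and *bad* otherwise. Up to the order of coordinates, the analog polar code is spanned by the vectors $\bigotimes_i\mathbf g_{b_i}$ with $b$ good, where $\mathbf g_0=(1,0)^T$ and $\mathbf g_1=(1,1)^T$. The rows of $\mathbf F$ are an orthonormal basis of its orthogonal complement. The choice of this basis does not affect the problem (1).

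*Definition 1* (*Noise Sensitivity of Order $q$*): For $q>0$,

$$\xi_q=\sup_{\sigma>0}\ \limsup_{M\to\infty}\ \inf_{\hat{\mathbf e}}\ \frac{\mathbb E\|\hat{\mathbf e}(\mathbf y)-\mathbf e\|_q^q}{M\sigma^q}.$$

For $q=2$ this is the notion of [3], up to normalization.

We write $S$ for the support of $\mathbf e$. A random set is *Bernoulli($t$)* if it contains each element independently with probability $t$. For $X\subseteq\{0,1\}^m$, put

$$X^0=\{x:0x\in X\text{ or }1x\in X\},\qquad X^1=\{x:0x\in X\text{ and }1x\in X\},$$

and define $X^b$ by iteration. If $X$ is Bernoulli($t$), then $X^b$ is Bernoulli($Z_b(t)$).

For an increasing event $\mathcal E$ of a Bernoulli subset of a finite set, and $r\ge1$, we have [11, Theorem 2.38]

$$\Pr\nolimits_{t^r}(\mathcal E)\le\Pr\nolimits_t(\mathcal E)^r, \tag{4}$$

where the subscript is the density. When $p<\delta$, we set

$$r=\frac{\log p}{\log\delta}>1,\qquad r'=\frac{\log(1-\delta)}{\log(1-p)}>1 .$$

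Applying (4) to $X$ and to its complement gives

$$Z_b(p)\le Z_b(\delta)^r,\qquad 1-Z_b(\delta)\le(1-Z_b(p))^{r'}. \tag{5}$$

### B. Walsh Representation

Index the coordinates by $x\in\{0,1\}^n$, and let $\chi_b(x)=(-1)^{\langle b,x\rangle}$. Changing a zero of a good word to a one keeps it good. Therefore the code is unchanged if $\mathbf g_0$ is replaced by $(1,-1)^T$. We multiply coordinate $x$ by $(-1)^{|x|}$, which preserves the law of $\mathbf e$. The rows of $\mathbf F$ may then be taken to be $M^{-1/2}\chi_b$, with $b$ bad.

A *block of level $k$* is a set of $2^k$ coordinates obtained by fixing $x_{k+1},\dots,x_n$. We identify it with $\{0,1\}^k$. The blocks form a binary tree under inclusion.

For $b\in\{0,1\}^k$, let $\phi_b$ equal $2^{-k/2}\chi_b$ on one such block and zero elsewhere. Then $\|\mathbf F\phi_b\|_2^2$ is the fraction of extensions of $b$ that are bad. By [12], [13], for every $\beta'\in(0,1/2)$, the fraction of $c\in\{0,1\}^m$ with $Z_c(t)\le2^{-2^{\beta'm}}$ tends to $1-t$. Hence, for fixed $b$,

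$$\lim_{M\to\infty}\|\mathbf F\phi_b\|_2^2=Z_b(\delta). \tag{6}$$

In particular, $\mathbf F$ has $(\delta+o(1))M$ rows.

## III. Information-Theoretic Limit of Stable Recovery

*Theorem 1*. If $\delta<\max\{p,p^{2/q}\}$, then $\xi_q=\infty$. This remains true if the decoder is also given $S$ and $o(M)$ noiseless linear measurements chosen as a function of $S$.

Proof. Given $S$ and $\mathbf y$, the vector $\mathbf e_S$ is Gaussian with covariance

$$\Sigma=(\mathbf I+\sigma^{-2}\mathbf F_S^T\mathbf F_S)^{-1}.$$

Put $\Sigma_{xx}=0$ for $x\notin S$. The least conditional $q$-th moment of the error at $x$ is $\mu_q\Sigma_{xx}^{q/2}$, where $\mu_q=\mathbb E|\mathcal N(0,1)|^q$.

The additional measurements subtract from $\Sigma$ a positive semidefinite matrix of rank $o(M)$ and norm at most 1. They change the average of $\Sigma_{xx}^{q/2}$ by $o(1)$, and can be ignored.

Suppose that $\delta<p$. Since $\operatorname{tr}\Sigma\ge|S|-\operatorname{rank}\mathbf F$, the expected average of $\Sigma_{xx}^{q/2}$ is at least $(p-\delta)^{\max\{1,q/2\}}-o(1)$ for every $\sigma$. Thus $\xi_q=\infty$.

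Now let $B=2^k$. A block of level $k$ lies inside $S$ with probability $p^B$. On such a block take $\phi=\phi_{1\cdots1}$, so that $\|\mathbf F\phi\|_2^2\to\delta^B$ by (6). For $x$ in the block, the Cauchy–Schwarz inequality gives

$$\Sigma_{xx}\ge\frac{\phi(x)^2}{\phi^T\Sigma^{-1}\phi}\longrightarrow\frac{\sigma^2}{B(\sigma^2+\delta^B)}.$$

Letting $\sigma\to0$, we obtain

$$\xi_q\ge\mu_qB^{-q/2}\big(p\,\delta^{-q/2}\big)^B .$$

This is unbounded in $B$ when $\delta<p^{2/q}$. ∎

*Remark 1*: For $p<\delta$, a full block amplifies the noise variance by about $t=\delta^{-B}$ and has probability $p^B=t^{-r}$. Proposition 2 below bounds the tail of the amplification with every exponent smaller than $r$.

## IV. The Polar Matrix Achieves the Limit

In this section $p<\delta$.

### A. Local Checks

For $\mathcal F\subseteq\{0,1\}^k$, let $V(\mathcal F)=\operatorname{span}\{\chi_b:b\in\mathcal F\}$.

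*Definition 2* (*Interpolation Constant*): For $X\subseteq\{0,1\}^k$, $K(\mathcal F,X)$ is the least $K\in[1,\infty]$ such that every $g:X\to[-1,1]$ extends to some $u\in V(\mathcal F)$ with $\|u\|_\infty\le K$. It is infinite if some $g$ has no extension.

*Definition 3* (*Checks and Stable Sets*): Let

$$\mathcal L_k=\{b\in\{0,1\}^k:1-Z_b(\delta)\le2^{-k^2}\},\qquad K_k=2^{k^{4/5}}.$$

A *check of level $k$* is a function in $V(\mathcal L_k)$ placed on a block of level $k$. A subset $X$ of that block is *stable* if $K(\mathcal L_k,X)\le K_k$.

Subsets of stable sets are stable. By (6), a check of large level lies almost entirely in the row space of $\mathbf F$. The following result is the main step of the proof.

*Proposition 1*. Let $1<\rho<r$. For all large $k$, a Bernoulli($p$) subset of $\{0,1\}^k$ is stable with probability at least $1-2^{-(\rho-1)k}$.

Proof. In Appendix I.

### B. Noise Amplification with Known Support

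Let $v_k(x)$ be the minimum of $\|u\|_2^2$ over checks $u$ of level $k$ with $u(x)=1$ and $u=0$ on $S\setminus\{x\}$. It is infinite if there is no such check. Any such check satisfies $\langle u,\mathbf e\rangle=e_x$, so $v_k(x)$ is the amplification of the noise variance at $x$.

*Proposition 2*. Let $1<\rho<r$. There are $C,c>0$ such that

$$\Pr\{v_k(x)>t\}\le Ct^{-\rho}$$

whenever $k$ is a power of 10 and $1\le t\le2^{ck}$.

Proof. In Appendix II.

### C. Decoding with Unknown Support

Let $L=\log(1/\sigma)$. A quantity is *negligible* if it is $O(\sigma^A)$ for every $A$ as $\sigma\to0$.

*Definition 4* (*Local Model*): The signal $\mathbf e$ lives on one block of level $\lfloor2L\rfloor$, and $\mathbf z=\mathbf e+\sigma\mathbf w$ with $\mathbf w\sim\mathcal N(0,2\mathbf I)$. The decoder observes $\langle u,\mathbf z\rangle$ for all checks $u$ inside this block whose level is at least $L^{3/4}$.

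Appendix IV shows that (1) can simulate this model in each block, except with negligible probability. We first obtain an estimate that loses a small power of $\sigma$.

*Proposition 3*. Let $2\le q<2r$ and $\eta>0$. For all small $\sigma$, the local model has an estimator $\tilde{\mathbf e}$ with

$$\mathbb E|\tilde e_x-e_x|^q\le\sigma^{q(1-\eta)},$$

where $x$ is uniform in the block.

Proof. In Appendix III.

This estimate reveals the support near most coordinates. Proposition 2 then removes the loss.

*Theorem 2*. If $\delta>\max\{p,p^{2/q}\}$, then $\xi_q<\infty$.

Proof. In Appendix IV.

*Remark 2*: The decoder applies one fast Hadamard transform and then treats blocks of about $\sigma^{-2}$ coordinates separately. It searches exhaustively inside these blocks, so it is not practical for small $\sigma$.

## V. Removing the Penalty with Additional Measurements

By Theorem 1, $o(M)$ additional rows cannot lower the threshold (2). Any positive proportion of Gaussian rows removes the penalty.

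*Theorem 3*. Let $\delta>p$ and $\varepsilon>0$. Append to $\mathbf F$ a matrix of $\lceil\varepsilon M\rceil$ rows with i.i.d. $\mathcal N(0,1/M)$ entries, known to the decoder and observed with the same noise variance. Then $\xi_q<\infty$ for every $q>0$, where the expectation includes the new rows.

Proof. In Appendix V.

The rank argument in the proof of Theorem 1 applies to every matrix. Hence the best threshold over all matrices is $p$ for every $q$, and the polar matrix attains it exactly when $q\le2$.

## VI. Concluding Remarks

For Bernoulli–Gaussian signals, the measurement matrix obtained from analog polarization has bounded mean-square noise sensitivity at every rate above the information dimension. Its errors are heavy-tailed, however, and the threshold for the $q$-th moment is $p^{2/q}$ when $q>2$.

We have not determined the behavior at the threshold, or the growth of $\xi_2$ as $\delta$ decreases to $p$. Our lower bound also uses the orthonormality of the rows, and does not address unbounded allocations of power among them.

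## APPENDIX I

### PROOF OF PROPOSITION 1

For a set of words $\mathcal F$, write $\mathcal F_b=\{c:bc\in\mathcal F\}$. The first three lemmas are deterministic.

*Lemma 1*. $K(\mathcal F,X)\le3K(\mathcal F_0,X^0)K(\mathcal F_1,X^1)$.

Proof. Call the two constants on the right $K'$ and $K''$. Given $g$, extend $(g(0x)-g(1x))/2$ from $X^1$ to $u_1\in V(\mathcal F_1)$, with $\|u_1\|_\infty\le K''$. On $X$, the function $g(ix)-(-1)^iu_1(x)$ depends only on $x$. Extend it from $X^0$ to $u_0\in V(\mathcal F_0)$. Then $u_0(x)+(-1)^iu_1(x)$ extends $g$ and is bounded by $K'(1+K'')+K''\le3K'K''$. ∎

The next lemma is the argument of [8], in the form we need.

*Lemma 2*. If $\mathcal F$ contains all words of weight at most $d$, and $1\le|X|=s<2^{d+1}$, then

$$K(\mathcal F,X)\le\Gamma(s):=(1+s)^{1+\log s}.$$

Proof. For $x\in X$, choose a largest set $J_x$ of positions such that at most $s2^{-|J_x|}$ points of $X$ agree with $x$ on $J_x$. Then $|J_x|\le\log s$. So the indicator $\psi_x$ of agreement with $x$ on $J_x$ lies in $V(\mathcal F)$.

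Suppose that $x'\in X\setminus\{x\}$ and $\psi_x(x')=1$. Split the agreeing points by a position $i$ where $x$ and $x'$ differ. By maximality of $J_x$, the part containing $x$ has more than $s2^{-|J_x|-1}$ points. The other part has fewer, so $J_x\cup\{i\}$ is allowed for $x'$. Thus $|J_{x'}|>|J_x|$.

Start with $u=0$. For $j=0,1,\dots,\lfloor\log s\rfloor$, add $\sum_{|J_x|=j}(g(x)-u(x))\psi_x$ to $u$. Each round fixes its own points, leaves earlier points unchanged, and multiplies $1+\|u\|_\infty$ by at most $1+s$. ∎

Say that $\mathcal F\subseteq\{0,1\}^m$ *covers* $X\subseteq\{0,1\}^m$ if it contains every $c\in\{0,1\}^m$ with $X^c\ne\emptyset$.

*Lemma 3*. If $\mathcal F$ covers $X$ and contains all words of weight at most $d$, where $d\ge0$ and $|X|=s\ge1$, then

$$\log K(\mathcal F,X)\le(1+2s^2/3^d)\log(3\Gamma(s)).$$

Proof. Call an instance *small* if $s<2^{d+1}$, and *large* otherwise. Lemma 2 handles small instances. We split a large instance into two.

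Let $t$ be the largest integer for which $Y=X^{0^t}$ has more than $s-2^d$ points. Then $t<m$. The set $Y$ is the projection of $X$ that deletes the first $t$ positions. At most $2(s-|Y|)<2^{d+1}$ points of $X$ share their projection with another point.

Interpolate $g$ on these points by Lemma 2. On $X$, the remainder depends only on the projection, so it can be extended using $V(\mathcal F_{0^t})$. With Lemma 1, this gives

$$K(\mathcal F,X)\le9\Gamma(s)\,K(\mathcal F_{0^t0},Y^0)\,K(\mathcal F_{0^t1},Y^1). \tag{7}$$

Put $s_i=|Y^i|$. Then $1\le s_1\le s_0\le s-2^d$ and $s_0+s_1\le s$. The new instances satisfy the hypotheses with degrees $d$ and $\max\{d-1,0\}$. Here we use that a family covering a nonempty set contains the zero word.

Let $\Phi=s^2/3^d\ge4$, and let $\Phi_0,\Phi_1$ be the corresponding values for the new instances. Then

$$\Phi_0+\Phi_1\le\frac{s_0^2+3s_1^2}{3^d}\le\Phi,\qquad \Phi_0\le\Phi-\frac{2^ds}{3^d}\le\Phi-1,\qquad\Phi_1\le\tfrac34\Phi\le\Phi-1 .$$

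By induction, the recursion started from a large instance contains $T\le\Phi-1$ large instances. Indeed, the first inequality handles two large children, and the other two handle one large child. There are $T+1$ small instances, so (7) gives $K\le(3\Gamma(s))^{2T+1}$. ∎

Now let $X\subseteq\{0,1\}^k$ be Bernoulli($p$), and put $G=\lceil\log^2k\rceil$. Grow a binary tree of words from the empty word. Stop at $b$ as soon as

$$Z_b(p)\le2^{-G}\quad(\text{a \emph{sparse} leaf}),\qquad\text{or}\qquad1-Z_b(\delta)\le2^{-G}\quad(\text{a \emph{dense} leaf}).$$

In either case the small quantity is at least $2^{-2G}$, since the parent was not a leaf. All estimates below are uniform over the leaves.

*Lemma 4*. The tree has $k^{o(1)}$ nodes and depth $o(k)$.

Proof. Let $D_b$ be the difference between the values of $\ln\frac z{1-z}$ at $Z_b(\delta)$ and at $Z_b(p)$. Then $D_\varnothing>0$, and $D_b\le2G$ at internal nodes.

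In this coordinate, the maps $z\mapsto z^2$ and $z\mapsto2z-z^2$ have derivatives $2/(1+z)\ge1$ and $2/(2-z)\ge1$. The two steps $10$ together have derivative $4/((1+z)(2-z^2))\ge4/3$. Hence an internal word contains $10$ only $O(\log G)$ times, and has $O(\log G)$ runs.

Starting at an internal node, $2G$ consecutive ones give $Z(p)\le\exp(-2^G)$. Likewise, $2G$ consecutive zeros give $1-Z(\delta)\le\exp(-2^G)$. Thus every run is shorter than $2G$. There are $G^{O(\log G)}$ nodes, and the depth is $O(G\log G)$. ∎

For a leaf $b$, abbreviate $\mathcal F=(\mathcal L_k)_b$, and let $m=k-o(k)$ be the length of its words.

*Lemma 5*. At a dense leaf, $K(\mathcal F,X^b)\le2^{O(G)}$ except with probability $2^{-\omega(k)}$.

Proof. Put $\epsilon=1-Z_b(\delta)$. The complement of $X^b$ has density $\epsilon'\ge\epsilon^{1/r'}$, by (5). Let $\ell=\lfloor\log(1/\epsilon)\rfloor-1$ and $d=\lceil3\log k\rceil$.

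If $c\in\{0,1\}^\ell$ has at least $d$ zeros, then (3) gives $1-Z_{bc}(\delta)\le2^{-k^3}$. All its extensions therefore lie in $\mathcal F$. Let $D$ be the span of the remaining $\chi_c$. Then $V(\mathcal F)$ contains a copy of $D^\perp$ on each block of level $\ell$, and

$$\dim D\le(\ell+1)^d=\epsilon^{-o(1)}.$$

The orthogonal projection $\Pi$ onto $D$ has all diagonal entries equal to $R=2^{-\ell}\dim D=\epsilon^{1-o(1)}$.

We use the matrix Chernoff bound [14, Theorem 1.1]. If independent positive semidefinite $h\times h$ matrices have norm at most $R$ and their sum has mean $\mu\mathbf I$, then its least eigenvalue is at most $\mu/2$ with probability at most $he^{-\mu/(8R)}$.

Apply this on $D$ to the outer products of the columns of $\Pi$ indexed by points outside $X^b$. Here $\mu=\epsilon'$ and $\mu/R\ge2^{\Omega(G)}$. Except with probability $2^{-\omega(k)}$, every block of level $\ell$ then satisfies

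$$\sum_{x\notin X^b}f(x)^2\ge\frac{\epsilon'}2\|f\|_2^2\qquad\text{for all }f\in D.$$

On such a block, extend the given $g$ by zero. By the last inequality, there is $g'$ supported outside $X^b$ with $\Pi g'=-\Pi g$ and $\|g'\|_2\le\sqrt{2/\epsilon'}\,\|g\|_2$. Then $g+g'\in D^\perp$ is an extension bounded by $2^{O(G)}$. ∎

*Lemma 6*. At a sparse leaf, $\log K(\mathcal F,X^b)\le k^{3/4+o(1)}$ except with probability $2^{-(r-1-o(1))k}$.

Proof. Write $Z_b(p)=2^{-ra_0}$. Then $a_0=\Theta(G)$, and $Z_b(\delta)\ge2^{-a_0}$ by (5). Set

$$Q=2(1+2k^2)^2,\qquad a=\lceil a_0+\log Q+1\rceil,\qquad a'=a+2+\ln(k+1).$$

*Step 1: Available words.* For $c\in\{0,1\}^\ell$, put

$$\nu(c)=\sum_{j=0}^{\ell}2^{-(c_1+\dots+c_j)},\qquad\mathcal A_\ell=\{c\in\{0,1\}^\ell:\nu(c)\ge a\}.$$

We claim that every extension of a word $c\in\mathcal A_\ell$ to length $m$ lies in $\mathcal F$.

Let $\lambda_j=-\ln(1-Z_{bc_1\dots c_j}(\delta))$, so that $\lambda_0\ge2^{-a_0}$. A zero doubles $\lambda$. A one replaces it by a value that is at least $\lambda-1$ and at least $\lambda^2/(1+\lambda)^2$.

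Suppose that $\lambda_j\le2k^2$ for all $j\le\ell$. Then $\lambda_j/Q\ge2(\lambda_{j-1}/Q)^{1+c_j}$, and iteration gives

$$2^{-|c|}\log(\lambda_\ell/Q)\ge-a_0-\log Q+\nu(c)-1\ge0 .$$

This contradicts $\lambda_\ell\le2k^2$. So some $\lambda_j$ exceeds $2k^2$, and the final value is at least $2k^2-k\ge k^2$. The claim follows. Thus $V(\mathcal F)$ contains a copy of $V(\mathcal A_\ell)$ on every block of level $\ell$.

*Step 2: Clusters.* Place each point of $X^b$ at its block of level 0, with $a$ tokens. Process the tree of blocks upward. A block of level $\ell$ that holds any points first destroys one token, if it has one. It then acts as follows.

- If it has no tokens left and at most $\ell$ points, it is *terminal*. Its points stay there and form a *cluster*.
- Otherwise it passes all its points and tokens to its parent. If the root does this, we say that it *overflows*.

Let $Y$ be a cluster of size $s$ at level $\ell$. Then $s\le\ell$. Also $a\le\ell+1$, since the tokens of a point are destroyed at distinct ancestors of that point. Here the ancestors include the block of level 0.

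We show that $\mathcal A_\ell$ covers $Y$. Suppose that $Y^c\neq\emptyset$. By the definition of $Y^c$, there is a subtree with leaves in $Y$ in which each node of level $j\ge1$ has $2^{c_j}$ children. It has $2^{|c|}$ leaves and $2^{|c|}\nu(c)$ nodes. The $a2^{|c|}$ tokens of its leaves were destroyed at distinct nodes of this subtree. Hence $\nu(c)\ge a$.

Moreover, $\mathcal A_\ell$ contains all words of weight at most $d=\lfloor\log((\ell+1)/a)\rfloor$. Since $2^d\ge s/(2a)$ and $3>2^{3/2}$, we have $s^2/3^d\le(2a)^{3/2}\sqrt s$. Lemma 3 gives

$$\log\big(1+K(\mathcal A_\ell,Y)\big)\le k^{o(1)}\sqrt s. \tag{8}$$

*Step 3: Counting clusters.* Call a nonempty subset $Y$ of a block *admissible* if its points have at most $a'|Y|$ ancestors in total within that block.

Every cluster is admissible, and so is an overflowing set. Indeed, for such a set of size $s$, at most $as$ ancestors destroy a token. Every other nonterminal ancestor of level $j$ holds at least $j+1$ of its points. There are at most $\sum_{j\le m}s/(j+1)$ of these, and at most one terminal ancestor.

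A given block has at most $((k+1)2^{a'})^s$ admissible subsets of size $s$. To see this, list the points in depth-first order. Each point is determined by its predecessor, its number of new ancestors, and one bit per new ancestor.

The expected number of these subsets contained in $X^b$ is therefore at most $\theta^s$, where

$$\theta=(k+1)2^{a'-ra_0}=2^{-(r-1-o(1))a'}.$$

An admissible subset of a block of level $\ell$ has at least $(\ell+1)/a'$ points. Hence the root overflows with probability at most $2\theta^{m/a'}=2^{-(r-1-o(1))k}$.

Fix $x\in\{0,1\}^m$. Let $s_\ell$ be the size of the cluster at its ancestor of level $\ell$, with $s_\ell=0$ if that ancestor is not terminal. These clusters are disjoint. At most $(k+1)^t$ sequences $(s_\ell)$ have sum $t$, so

$$\Pr\Big\{\sum_\ell s_\ell>k\Big\}\le\sum_{t>k}((k+1)\theta)^t=2^{-\omega(k)}.$$

We may therefore assume that there is no overflow and that $\sum_\ell s_\ell\le k$ for all $x$.

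*Step 4: Interpolation.* Start with $u=0$ and visit the terminal blocks from the top down. At each one, add a function supported on that block which corrects $u$ to $g$ on its cluster.

Each point of $X^b$ belongs to the cluster of its lowest terminal ancestor, so the final $u$ extends $g$. By induction down the tree, $1+|u(x)|$ is at most the product of $1+K(\mathcal A_\ell,Y)$ over the terminal ancestors of $x$.

Suppose that $x$ has $h$ terminal ancestors. Their levels are distinct and $s_\ell\ge(\ell+1)/a'$ at each, so $h^2\le2a'k$. By (8),

$$\log(1+|u(x)|)\le k^{o(1)}\sum_\ell\sqrt{s_\ell}\le k^{o(1)}\sqrt{hk}\le k^{3/4+o(1)}.\qquad∎$$

To prove Proposition 1, apply Lemma 1 at every internal node of the tree of Lemma 4. Apply Lemmas 5 and 6 at its $k^{o(1)}$ leaves, with a union bound. Except with probability $2^{-(r-1-o(1))k}$, we obtain $\log K(\mathcal L_k,X)\le k^{3/4+o(1)}\le k^{4/5}$. ∎

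## APPENDIX II

### PROOF OF PROPOSITION 2

Call a block stable if its intersection with $S$ is stable.

*Lemma 7*. Let $j$ be large and $x\in S$. If the block of level $10j$ containing $x$ is stable, then $v_{10j}(x)\le(1+2^{-j})^2v_j(x)$.

Proof. Let $u$ attain $v_j(x)$. If $b\in\mathcal L_j$ and $c\in\{0,1\}^{9j}$ has at least seven zeros, then (3) gives

$$1-Z_{bc}(\delta)\le2^{128(9j-j^2)}\le2^{-100j^2}.$$

So at most a fraction $\epsilon=(9j+1)^62^{-9j}$ of the extensions of $b$ lie outside $\mathcal L_{10j}$.

Let $u'$ be the orthogonal projection of $u$ onto $V(\mathcal L_{10j})$. Writing $u=\sum_b\hat u_b\phi_b$, we have

$$\|u-u'\|_\infty\le\epsilon\,2^{-j/2}\sum_b|\hat u_b|\le\epsilon\|u\|_2 .$$

By stability, some check $u''$ of level $10j$ equals $u-u'$ on $S$ and satisfies

$$\|u''\|_2\le2^{5j}K_{10j}\,\epsilon\|u\|_2\le2^{-j}\|u\|_2.$$

The check $u'+u''$ agrees with $u$ on $S$, which proves the lemma. ∎

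Choose $p'\in(p,\delta)$ with $\log p/\log p'>\rho$, and first let $S$ have density $p'$. By Proposition 1, there is $c>0$ such that a block of large level $j$ is unstable with probability at most $2^{-cj}$.

On a stable block $I$ of level $j$, let $\mathbf T$ be the linear map sending a function on $S\cap I$ to its extension of least Euclidean norm in $V(\mathcal L_j)$. Averaging over random signs $g$ gives

$$\sum_{x\in S\cap I}v_j(x)=\mathbb E_g\|\mathbf Tg\|_2^2\le2^jK_j^2. \tag{9}$$

It suffices to consider large $t\le2^{ck}$. Let $j\le k$ be the least power of 10 with $2^{cj}\ge t$. Then $K_j=t^{o(1)}$.

Except with probability $O(1/t)$, the blocks of levels $j,10j,\dots,k$ containing $x$ are all stable. If also $x\in S$, Lemma 7 gives $v_k(x)\le2v_j(x)$. The space $V(\mathcal L_j)$ is invariant under translations of the cube, so (9) and Markov's inequality yield

$$\Pr\nolimits_{p'}\{x\in S,\ v_k(x)>t\}\le O(1/t)+2K_j^2/t=t^{-1+o(1)}.$$

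The event $\{v_k(x)>t\}$ is independent of whether $x\in S$, so its probability is also at most $t^{-1+o(1)}$. It is increasing in $S$. By (4), its probability at density $p$ is $O(t^{-\rho})$. ∎

## APPENDIX III

### PROOF OF PROPOSITION 3

We prove the bound $\sigma^{q(1-2\eta)}$ for every $0<\eta<1/2$. Fix $\rho$ and $\alpha$ with $q/2<\rho<r$ and $1<\alpha<2\rho/q$. Note that $\alpha<\rho$. Fix $0<\gamma\le1/2$ such that $p'=p+\gamma(1-p)<\delta^\rho$. For $0\le i\le J$, put

$$k_i=\lfloor2(1-\eta)\alpha^{i-J}L\rfloor,\quad B_i=2^{k_i},\quad N=B_0^2,\quad\tau_i=\sigma\sqrt{B_i}\,N^{5i+2},\quad m=\lceil\sqrt L\rceil .$$

Since $N\le\sigma^{-4\alpha^{-J}}$, we can fix $J$, independently of $\sigma$, so that

$$N^{5J+6}\le\sigma^{-\eta\gamma/8}. \tag{10}$$

In particular, $2N^2\tau_i\le\sigma^{\eta/2}$. Blocks of level $k_0$ are called *cells*.

*Step 1: Risk.* Let $I$ be a block of level $k_i$ and let $R\subseteq I$ be Bernoulli($\gamma$). For $U\subseteq I$, define

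$$\pi(U)=\Pr\{U\cup R\text{ is not stable}\}.$$

This function is increasing, and $\pi(U)<1$ implies that $U$ is stable. Conditioning on $T\subseteq R$ gives

$$\pi(U\cup T)\le\gamma^{-|T|}\pi(U). \tag{11}$$

For any $T$, we have $|R\cap T|\ge\gamma|T|/2$ with probability at least $\gamma/2$. Therefore

$$\pi(U)<\gamma^m\ \Longrightarrow\ U\cup T'\text{ is stable for some }T'\subseteq T\text{ with }|T'|\ge\gamma|T|/2. \tag{12}$$

Call $I$ *risky* if $\pi(S\cap I)\ge\gamma^{2m}$. The set $(S\cap I)\cup R$ is Bernoulli($p'$), and $\gamma^{-2m}=B_i^{o(1)}$. Markov's inequality and Proposition 1, with an exponent slightly above $\rho$, give

$$\Pr\{I\text{ is risky}\}\le B_i^{1-\rho}. \tag{13}$$

*Step 2: The decoder.* Initially $\tilde{\mathbf e}=0$ and all coordinates are unresolved. At stage $i=0,\dots,J$, consider each block $I$ of level $k_i$ and its set $W$ of unresolved coordinates. This set is a union of cells. Do nothing if it is empty or has more than $(\log L)^J$ cells. Otherwise $|W|<N$.

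For each possible triple $(i,I,W)$, fix in advance checks $u_1,u_2,\dots$ of level $k_i$ on $I$, each bounded by 1. Choose them so that their restrictions to $W$ form a basis, of largest possible volume, of the space of restrictions of such checks. Let $\mathbf H$ have these restrictions as rows. There are at most $|W|$ rows.

By Cramer's rule, the restriction of any check bounded by 1 is a combination of these rows with coefficients in $[-1,1]$. If $f$ is supported on a stable subset of $W$, interpolating its signs gives $\|f\|_1\le K_{k_i}\|\mathbf Hf\|_1$. Hence, for small $\sigma$,

$$\|f\|_1\le N^2\|\mathbf Hf\|_2. \tag{14}$$

The decoder forms the vector $\mathbf s$ with entries $\langle u_l,\mathbf z-\tilde{\mathbf e}\rangle$. It finds a smallest $S'\subseteq W$ such that $\mathbf s$ is within distance $\tau_i$ of the column space of $\mathbf H_{S'}$. Ties are broken by a fixed order.

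If $\pi(S')<\gamma^m$, the decoder *accepts*. It then sets $\tilde{\mathbf e}$ on $W$ to the least squares solution supported on $S'$, and declares $W$ resolved. Let $\Delta_I$ be the restriction of $\mathbf e-\tilde{\mathbf e}$ to $W$ in this case, and let $\Delta_I=0$ otherwise.

*Step 3: Three likely events.* There are $2^{L^{1+o(1)}}$ possible triples $(i,I,W)$. We show that the following events hold for all of them, except with negligible probability.

i) For $i\ge1$, $I$ contains at most $\log L$ risky blocks of level $k_{i-1}$.

Their number is binomial, with mean at most $B_iB_{i-1}^{-\rho}\le\sigma^c$ for some $c>0$. It exceeds $\log L$ with probability at most $\sigma^{c\log L}$. Here the union bound is only over the $O(\sigma^{-2})$ blocks.

ii) For each $u_l$ and each $j<i$, with $I'$ ranging over the blocks of level $k_j$ in $I$,

$$|\langle u_l,\mathbf w\rangle|\le2L\sqrt{B_i},\qquad\Big|\sum_{I'}\langle u_l,\Delta_{I'}\rangle\Big|\le L\Big(\sum_{I'}\|\Delta_{I'}\|_1^2\Big)^{1/2}.$$

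The vector $\Delta_{I'}$ is an odd function of $(\mathbf e,\mathbf w)$ restricted to $I'$. For fixed $j$, these vectors are therefore independent and symmetric. The Gaussian tail bound and Hoeffding's inequality for random signs bound each failure probability by $2e^{-L^2/2}$.

iii) Put $S_W=S\cap W$. Suppose that $S'\subseteq W$ satisfies

$$|S'|\le|S_W|,\qquad|S_W\setminus S'|>m,\qquad\min\{\pi(S_W),\pi(S')\}<\gamma^m.$$

Then $\mathbf H\mathbf e_W$ has distance greater than $2\tau_i$ from the column space of $\mathbf H_{S'}$.

To prove this, condition on $S$ and put $j=|S_W\setminus S'|$. Apply (12) to whichever of the two sets has small risk, adding points of the other. In both cases, using $|S'|\le|S_W|$, we obtain a stable set $U\subseteq S_W\cup S'$ with $|U|\ge|S'|+\gamma j/2$.

Let $\Pi'$ be the orthogonal projection onto the column space of $\mathbf H_{S'}$. The space $\{f\in\mathbb R^U:\Pi'\mathbf Hf=0\}$ has dimension at least $\gamma j/2$. By (14), the matrix $(\mathbf I-\Pi')\mathbf H_{S_W\cup S'}$ has at least $\gamma j/2$ singular values of size at least $N^{-2}$. Its columns in $S'$ vanish, so the same holds for $(\mathbf I-\Pi')\mathbf H_{S_W}$.

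The entries of $\mathbf e$ on $S_W$ are independent standard Gaussians. Thus the distance is at most $2\tau_i$ with probability at most $(2N^2\tau_i)^{\gamma j/2}\le\sigma^{\eta\gamma j/4}$. There are at most $N^{2j}$ choices of $S'$. By (10), the sum over $j>m$ is $2^{-\Omega(L^{3/2})}$, which permits the union bound over triples.

*Step 4: Induction over the stages.* On these events, we claim that every block $I$ at stage $i$ has three properties:

- $W$ has at most $(\log L)^i$ cells;
- $\|\Delta_I\|_1\le\sigma\sqrt{B_i}\,N^{5i+5}$;
- if $I$ is not risky, then it is completely resolved after the stage.

The first property follows from i) and the preceding stage. For $j<i$, the induction hypothesis gives

$$\sum_{I'}\|\Delta_{I'}\|_1^2\le\frac{B_i}{B_j}\,\sigma^2B_jN^{10i}=\sigma^2B_iN^{10i}.$$

By ii), each entry of $\mathbf s-\mathbf H\mathbf e_W$ is at most $(J+2)L\sigma\sqrt{B_i}N^{5i}$ in absolute value. Hence $\|\mathbf s-\mathbf H\mathbf e_W\|_2\le\tau_i$. The selected set $S'$ therefore has $|S'|\le|S_W|$, and $\mathbf H\mathbf e_W$ is within $2\tau_i$ of the column space of $\mathbf H_{S'}$.

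If the decoder accepts, then iii) gives $|S_W\setminus S'|\le m$. By (11), $S_W\cup S'$ is stable. Now (14) gives $\|\Delta_I\|_1\le2N^2\tau_i$, which proves the second property.

If $I$ is not risky, then iii) gives $|S'\setminus S_W|\le|S_W\setminus S'|\le m$. By (11), $\pi(S')<\gamma^m$, so the decoder accepts. This proves the third property.

*Step 5: The error.* Truncate the final estimate to $[-L,L]$. The failure of the events above, and the event that some $|e_x|$ exceeds $L$, then contribute negligibly to the $q$-th moment.

On those events, (13) shows that the expected fraction of coordinates unresolved after stage $i$ is at most $NB_i^{-\rho}$. Up to a negligible term, $\mathbb E|\tilde e_x-e_x|^q$ is thus at most

$$\big(\sigma\sqrt{B_0}N^5\big)^q+\sum_{i=1}^JNB_{i-1}^{-\rho}\big(\sigma\sqrt{B_i}\,N^{5i+5}\big)^q+NB_J^{-\rho}L^q .$$

We have $B_i^{q/2}=O(B_{i-1}^{\rho})$ and $B_J^{-\rho}=O(\sigma^{q(1-\eta)})$. By (10), the total is at most $\sigma^{q(1-2\eta)}$ for small $\sigma$. ∎

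## APPENDIX IV

### PROOF OF THEOREM 2

By Jensen's inequality, it suffices to treat $q\ge2$. The hypothesis is then $q<2r$. We may assume that $\sigma$ is small, since the zero estimator handles every range $\sigma\ge\sigma_0$.

*Step 1: Refinement in the local model.* Fix $q<q'<2r$. Let $c$ be given by Proposition 2 with $\rho=q'/2$. Let $k$ be a power of 10 in $[L/40,L/4]$. Put $t=\sigma^{-\theta}$, with $\theta>0$ so small that $t\le2^{ck}$ and $t^{q'/2}\le\sigma^{-1/4}$.

Take $\tilde{\mathbf e}$ from Proposition 3 with exponent $q'$, and with $\eta\le1/4$ so small that

$$\sigma^{-q'\eta}\le t^{(q'-q)/2}. \tag{15}$$

Let $\hat S=\{x:|\tilde e_x|>\sqrt\sigma\}$. A uniform coordinate is misclassified with probability at most

$$\Pr\{0<|e_x|\le2\sqrt\sigma\}+\Pr\{|\tilde e_x-e_x|\ge\sqrt\sigma\}\le3\sqrt\sigma .$$

For each $x$, find the check $u$ that attains $v_k(x)$ with $\hat S$ in place of $S$. Let $\hat e_x$ be the point of $[\tilde e_x-\sigma\sqrt t,\ \tilde e_x+\sigma\sqrt t]$ nearest to $\langle u,\mathbf z\rangle$. If there is no such check, let $\hat e_x=\tilde e_x$.

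Let $\mathcal E$ be the event that $\hat S$ and $S$ agree on the block of level $k$ containing $x$, that $v_k(x)\le t$, and that $|\tilde e_x-e_x|\le\sigma\sqrt t$. On $\mathcal E$,

$$|\hat e_x-e_x|\le\sigma|\langle u_S,\mathbf w\rangle|,$$

where $u_S$ attains $v_k(x)$ and is independent of $\mathbf w$. By Proposition 2, the contribution of $\mathcal E$ to the $q$-th moment is at most

$$O(\sigma^q)\,\mathbb E\big[v_k(x)^{q/2}\,\mathbf 1\{v_k(x)\le t\}\big]=O(\sigma^q).$$

The complement has probability

$$\Pr(\mathcal E^c)\le3\sigma^{1/4}+Ct^{-q'/2}+\sigma^{-q'\eta}t^{-q'/2}=O(\sigma^{-q'\eta}t^{-q'/2}).$$

We always have $|\hat e_x-e_x|\le2\max\{\sigma\sqrt t,|\tilde e_x-e_x|\}$. So the contribution of $\mathcal E^c$ is at most

$$2^q(\sigma\sqrt t)^q\Pr(\mathcal E^c)+2^q(\sigma\sqrt t)^{q-q'}\,\mathbb E|\tilde e_x-e_x|^{q'}.$$

This is $O(\sigma^q)$ by (15). Finally, truncate $\hat e_x$ to $[-L,L]$, at negligible cost.

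*Step 2: Simulating the local model.* Jointly with $\mathbf e$, the vector $\mathbf F^T\mathbf y$ has the law of $\mathbf F^T\mathbf F\mathbf z_1$, where $\mathbf z_1=\mathbf e+\sigma\mathbf w_1$ and $\mathbf w_1\sim\mathcal N(0,\mathbf I_M)$.

Fix a block of level $\lfloor2L\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of its checks in Definition 4. This span has an orthonormal basis of vectors $\phi_b$, where each $b$ has a prefix in some $\mathcal L_j$ with $j\ge L^{3/4}$. For such a word, $1-Z_b(\delta)\le2^{2L-L^{3/2}}$. By (6),

$$\limsup_{M\to\infty}\mathbb E\|\Pi(\mathbf I-\mathbf F^T\mathbf F)\mathbf z_1\|_2^2\le(p+\sigma^2)\,2^{4L-L^{3/2}}, \tag{16}$$

which is negligible. The expectation is the same for all blocks.

The decoder draws $\mathbf w_2\sim\mathcal N(0,\mathbf I_M)$ and forms $\Pi(\mathbf F^T\mathbf y+\sigma\mathbf w_2)$. The local model supplies $\Pi(\mathbf z_1+\sigma\mathbf w_2)$. Given $\mathbf e$ and $\mathbf w_1$, these two Gaussian laws have total variation distance at most

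$$\|\Pi(\mathbf I-\mathbf F^T\mathbf F)\mathbf z_1\|_2/\sigma.$$

Couple them optimally, independently in each block given $\mathbf e$ and $\mathbf w_1$. By (16), as $M\to\infty$, the coupling fails in a negligible expected fraction of the blocks.

Apply the estimator of Step 1 in every block. A failed coupling changes each output in its block by at most $2L$. Hence

$$\limsup_{M\to\infty}M^{-1}\mathbb E\|\hat{\mathbf e}-\mathbf e\|_q^q=O(\sigma^q).$$

Fixing a suitable value of $\mathbf w_2$ makes the decoder deterministic. ∎

## APPENDIX V

### PROOF OF THEOREM 3

Again assume that $q\ge2$ and that $\sigma$ is small. Apply the randomized decoder of Appendix IV for the second moment to the polar measurements, and let $\Delta=\mathbf e-\hat{\mathbf e}$.

In the coupling above, the errors of the local model are i.i.d. across blocks and have all moments. Their average square per coordinate therefore converges in every moment to its mean, which is $O(\sigma^2)$. Failed couplings contribute negligibly. Thus

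$$\limsup_{M\to\infty}\mathbb E\big(\|\Delta\|_2^2/M\big)^{q/2}=O(\sigma^q). \tag{17}$$

Write the $R=\lceil\varepsilon M\rceil$ new measurements as $y_i'=M^{-1/2}\langle\mathbf a_i,\mathbf e\rangle+\sigma w_i'$, with $\mathbf a_i\sim\mathcal N(0,\mathbf I_M)$. We use the standard debiasing step, as in [15]:

$$\hat{\mathbf e}'=\hat{\mathbf e}+\frac1R\sum_{i=1}^R\mathbf a_i\big(\sqrt M\,y_i'-\langle\mathbf a_i,\hat{\mathbf e}\rangle\big).$$

Given $\Delta$, the error $\hat e_x'-e_x$ is the average of the $R$ i.i.d. centered variables

$$a_{ix}\langle\mathbf a_i,\Delta\rangle-\Delta_x+\sigma\sqrt M\,a_{ix}w_i' .$$

Each has $L^q$ norm $O(\|\Delta\|_2+\sigma\sqrt M)$. By the Marcinkiewicz–Zygmund inequality, their average has $L^q$ norm $O((\|\Delta\|_2+\sigma\sqrt M)/\sqrt R)$. Together with (17), this gives $\limsup_M M^{-1}\mathbb E\|\hat{\mathbf e}'-\mathbf e\|_q^q=O(\sigma^q)$. ∎
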